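\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{The Max $K$-Armed Bandit:\\ A Short Proof of the PAC Lower Bound, with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Max $K$-Armed Bandit problem, an agent samples several unknown distributions in search of one reward that is nearly as large as possible. David and Shimkin gave a lower bound on the sample complexity of every $(\epsilon,\delta)$-correct algorithm, in terms of a concave function $G_*$ on $[0,\epsilon_0]$ that bounds the tails of the arms from below. We derive their bound from a single coupling and Jensen's inequality. The argument also covers the optimal arm and every confidence level. It gives the best possible constant for each value of $G_*(\epsilon_0)$. In particular, it proves the original statement whenever $G_*(\epsilon_0)\le g_0\approx 1-1.13\times10^{-7}$. This restriction is necessary: for every larger value of $G_*(\epsilon_0)$ we give a counterexample to the original statement.
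\end{abstract}

\section{Introduction}

Pure exploration in a stochastic multi-armed bandit usually means finding an arm whose mean is close to the best \cite{EMM,MT}. The Max $K$-Armed Bandit problem asks for a good \emph{sample} instead. In its PAC form, the agent must observe a reward within $\epsilon$ of the largest one that any arm can produce, with probability above $1-\delta$, using few samples on average.

The problem was introduced by Cicirello and Smith \cite{CS}, and was analyzed under parametric and semiparametric assumptions in \cite{SS} and \cite{CV}. David and Shimkin \cite{DS} assume only a known lower bound $G_*$, on an interval $[0,\epsilon_0]$, for the tail function of each arm. Their main lower bound \cite[Theorem~1]{DS} is the following, in the notation of Section~\ref{sec:model}. If $G_*$ is concave, $\epsilon\le\epsilon_0$, $\delta\le\frac{3}{20}e^{-3}$, and $k^*$ is an optimal arm, then every $(\epsilon,\delta)$-correct algorithm satisfies
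\begin{equation}\label{eq:DS}
E[T]\ \ge\ \sum_{k\in K\setminus\{k^*\}}\frac{1}{32\,G_*(\Theta_k)}\ln\Big(\frac{3}{20\delta}\Big),
\qquad
\Theta_k=\min\{\max(\epsilon,\mu^*-\mu_k^*),\epsilon_0\}.
\end{equation}
They also analyze an index algorithm with a similar upper bound, which we do not revisit. An earlier paper \cite{DS0} treats power functions $G_*$ with $G_*(\epsilon_0)\le 1/4$. We know of no proof of \eqref{eq:DS} by other authors.\footnote{A conference version appeared as \cite{DS1}. We have not examined its proofs, and our comments concern the arXiv text \cite{DS}.}

The proof in \cite{DS} modifies one arm by one of two piecewise constructions, and a separate lemma checks the tail assumption range by range. The proof then intersects four events, estimates their probabilities with the inequalities of Markov and Kolmogorov, sets aside an exceptional arm, and bounds a likelihood ratio on the intersection. Our proof has one construction, checked in one display, and one event, whose probability is written down exactly. Its only outside tool is Jensen's inequality.

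The statement \eqref{eq:DS} needs a small correction. Put
\begin{equation}\label{eq:kappa}
g=G_*(\epsilon_0),\qquad
\kappa=\frac{-\ln(1-g)}{g}=1+\frac g2+\frac{g^2}{3}+\cdots,
\end{equation}
with $\kappa=\infty$ for $g=1$. We show that the best constant in place of $32$ is $2\kappa$. Thus the statement is true for a given value of $g$ \emph{if and only if} $\kappa\le16$, that is, $g\le g_0\approx1-1.13\times10^{-7}$. The exception is missed in \cite{DS} because the proof there uses $(1-\alpha)^{1/\alpha}\ge e^{-1}$, an inequality that holds in the opposite direction.

Several ingredients come from earlier work. Changing a single arm is the standard route to bandit lower bounds; see \cite{MT}. From \cite{DS0,DS} we take the ideas of raising that arm's maximum to $\mu^*+\epsilon$, removing the required mass from its low rewards, and using concavity through subadditivity. Combining Jensen's inequality with Wald's identity goes back to Wald \cite{Wald}, and our use of it is an elementary instance of the change-of-measure principle of \cite{KCG,GMS}. That principle does not supply a suitable modified arm. Our contributions are the particular modification, which removes both the case analysis and the need to estimate a divergence, and the proof that the resulting constant is optimal.

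Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:alg} gives the algorithm that shows its constant to be optimal. Section~\ref{sec:unified} treats the unified-arm model, and Section~\ref{sec:conc} concludes.

\section{Model Definition}\label{sec:model}

The model is that of \cite{DS}. Each arm $k$ in a finite set $K$ produces i.i.d.\ rewards with distribution function $F_k$, independently of the other arms. Its maximal reward $\mu_k^*=\inf\{\mu:F_k(\mu)=1\}$ is finite. We write $\mu^*=\max_k\mu_k^*$ and $\Delta_k=\mu^*-\mu_k^*$, and call arm $k$ optimal if $\Delta_k=0$.

\begin{assumption}\label{ass}
For a known constant $\epsilon_0>0$ and a known function $G_*:[0,\epsilon_0]\to[0,1]$, every arm $k$ satisfies
\begin{equation}\label{eq:tail}
F_k(\mu_k^*-x)\le 1-G_*(x)
\end{equation}
for $0\le x\le\epsilon_0$.
\end{assumption}

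An instance $(F_k)_{k\in K}$ that satisfies the assumption is called \emph{admissible}. Taking $x=0$ forces $G_*(0)=0$. Throughout, $G_*$ is concave and nondecreasing,\footnote{The word ``decreasing'' in \cite[Section~2]{DS} is a slip: the examples and proofs there use increasing functions.} and $g=G_*(\epsilon_0)>0$.

We extend $G_*$ by $0$ to the left of $0$ and by $g$ to the right of $\epsilon_0$. Then \eqref{eq:tail} holds for all real $x$, and
\begin{equation}\label{eq:sub}
G_*(x+y)\le G_*(x)+G_*(y)\qquad(x,y\in\mathbb R).
\end{equation}
Indeed, for $x,y>0$, concavity on $[0,\infty)$ gives $G_*(x)\ge\frac{x}{x+y}G_*(x+y)$, and we add the same inequality for $y$. If $x\le0$ or $y\le0$, monotonicity suffices.

An algorithm chooses arms sequentially, using its past observations and possibly internal randomness. It stops after an almost surely finite number $T$ of samples, of which $T_k$ come from arm $k$. Its output $V$ is the largest reward it has seen.

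\begin{definition}
An algorithm is $(\epsilon,\delta)$-correct if $P(V>\mu^*-\epsilon)>1-\delta$ on every admissible instance.
\end{definition}

\section{A Lower Bound}\label{sec:lower}

We bound the number of samples from each arm separately.

\begin{theorem}\label{thm:lower}
Let $G_*$ be concave with $g<1$, and let $\epsilon>0$ and $0<\delta<1$. For every $(\epsilon,\delta)$-correct algorithm, every admissible instance and every arm $k\in K$,
\begin{equation}\label{eq:main}
E[T_k]\ \ge\ \frac{\ln(1/\delta)}{\kappa\,G_*(\epsilon+\Delta_k)}\ \ge\ \frac{\ln(1/\delta)}{2\kappa\,G_*(\Theta_k)}.
\end{equation}
In particular, \eqref{eq:DS} holds whenever $\kappa\le16$.
\end{theorem}

Unlike \eqref{eq:DS}, the theorem includes the arm $k^*$, so it is informative even for a single arm. For $g\le1/2$ it also replaces the constant $32$ by $2\kappa<2.8$.

The idea is to replace some of the low rewards of arm $k$ by $\mu^*+\epsilon$. An algorithm that never meets a replaced reward fails on the new instance, so it must draw many low rewards.

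\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k$. We may assume $E[T_k]<\infty$. Put $d=\epsilon+\Delta_k$ and $b=G_*(d)/g\in(0,1]$. Generate the $i$-th reward of arm $k$ as $X_i=\inf\{y:F_k(y)\ge U_i\}$, where the $U_i$ are independent and uniform on $(0,1)$. Thus $X_i\le y$ exactly when $U_i\le F_k(y)$. Call the $i$-th sample \emph{low} if $U_i\le b$. Define a second instance by the following rule, which leaves the other arms unchanged:
\begin{center}
\emph{each low sample is replaced by $\mu^*+\epsilon$ with probability $g$, using independent coins.}
\end{center}

\emph{The second instance is admissible.} The new arm $k$ has maximal reward $\mu^*+\epsilon$. Let $x>0$ and $y=\mu^*+\epsilon-x=\mu_k^*-(x-d)$. The new distribution function at $y$ equals
\[
F_k(y)-g\min\{F_k(y),b\}
=\max\big\{(1-g)F_k(y),\ F_k(y)-G_*(d)\big\}
\le 1-G_*(x).
\]
Here the first entry of the maximum is at most $1-g\le1-G_*(x)$. The second is at most $1-G_*(x-d)-G_*(d)\le1-G_*(x)$, by \eqref{eq:tail} and \eqref{eq:sub}.

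\emph{The probability of failure.} Run the algorithm on both instances, with the same underlying samples and the same internal randomness. Let $N$ be the number of low samples drawn in the original run. The decision to take an $i$-th sample from arm $k$ is independent of $U_i$, so
\[
E[N]=\sum_{i\ge1}P(T_k\ge i,\ U_i\le b)=b\,E[T_k].
\]
Given everything except the coins, the probability that none of these $N$ samples is replaced is $(1-g)^N$. In that event the two runs coincide. The second run then returns $V\le\mu^*$, which is a failure on the second instance. Correctness and Jensen's inequality give
\begin{equation}\label{eq:key}
\delta\ >\ E\big[(1-g)^N\big]\ \ge\ (1-g)^{bE[T_k]}\ =\ \exp\big(-\kappa\,G_*(d)\,E[T_k]\big).
\end{equation}
This is the first inequality in \eqref{eq:main}. The second follows from $G_*(d)\le G_*(\epsilon)+G_*(\Delta_k)\le2G_*(\Theta_k)$. When $\kappa\le16$, summing over the arms gives \eqref{eq:DS}.
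\end{proof}

\section{An Algorithm Attaining the Constant}\label{sec:alg}

The proof of the lower bound is now complete. This section shows that the condition $\kappa\le16$ cannot be weakened. Fix any $g\in(0,1]$, and take
\begin{equation}\label{eq:setting}
\epsilon=1,\qquad \epsilon_0=2,\qquad G_*(x)=gx/2\quad(0\le x\le2).
\end{equation}
Algorithm~\ref{alg} uses arm $1$ as a reference and abandons the arms that fall well below it.

\begin{algorithm}[ht]
\caption{Reference-Arm Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Let $m\ge n$ be the least positive integers with $(1-g/2)^m<\delta/2$ and $(1-g)^n<\delta/2$.
\STATE Draw $m$ samples from arm $1$, and let $W$ be the largest.
\STATE From each other arm draw $n$ samples. If all are at most $W-1$, abandon that arm. Otherwise draw $m-n$ more samples from it.
\STATE Return the largest reward seen.
\end{algorithmic}
\end{algorithm}

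\begin{theorem}\label{thm:sharp}
In the setting \eqref{eq:setting}, Algorithm~\ref{alg} is $(\epsilon,\delta)$-correct. For every $0<C<2\kappa$ there are $\delta\le\frac3{20}e^{-3}$ and an admissible instance on which
\begin{equation}\label{eq:sharp}
E[T]<\sum_{k\in K\setminus\{k^*\}}\frac{1}{C\,G_*(\Theta_k)}\ln\Big(\frac3{20\delta}\Big).
\end{equation}
In particular, \eqref{eq:DS} has a counterexample for every $g$ with $\kappa>16$, including $g=1$.
\end{theorem}

\begin{proof}
Consider any admissible instance, and let $j$ be an optimal arm. Suppose that the algorithm fails, so that $W\le V\le\mu^*-1$. If arm $j$ was not abandoned, its first $m$ rewards are at most $\mu^*-1$. If it was abandoned, its first $n$ rewards are at most $W-1\le\mu^*-2$. By \eqref{eq:tail}, the probability of failure is therefore at most $(1-g/2)^m+(1-g)^n<\delta$.

Now let arm $1$ always pay $1$, and let all other arms always pay $0$. This instance is admissible. Every arm $k\ne1$ is abandoned, so $T=m+(|K|-1)n$. Since $\Theta_k=1$, the right side of \eqref{eq:sharp} is $(|K|-1)R$, where
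\[
R=\frac{2}{Cg}\ln\Big(\frac3{20\delta}\Big),
\qquad\text{whereas}\qquad
n\le1+\frac{1}{\kappa g}\ln\Big(\frac2\delta\Big).
\]
(For $g=1$, read $1/\kappa=0$.) As $2/C>1/\kappa$, we can fix $\delta\le\frac3{20}e^{-3}$ so small that $n<R$. The numbers $m$, $n$ and $R$ do not depend on $|K|$, so \eqref{eq:sharp} holds once $|K|-1>m/(R-n)$.
\end{proof}

\begin{example}
Take $g=1$, $\delta=10^{-9}$ and $|K|=1001$. Then $m=31$ and $n=1$. On the instance above, Algorithm~\ref{alg} stops after $1031$ samples, while \eqref{eq:DS} would require more than $1176$.
\end{example}

Any counterexample needs a very small $\delta$. The first inequality in \eqref{eq:key} also holds for $g=1$, with $0^0=1$. Since $(1-g)^N\ge1-gN$, it gives $E[T_k]\ge(1-\delta)/(2G_*(\Theta_k))$ for every $g\in(0,1]$. This implies \eqref{eq:DS} for $2\times10^{-8}\le\delta\le\frac3{20}e^{-3}$, because in that range $\ln\frac{3}{20\delta}<15.84<16(1-\delta)$.

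\section{The Unified-Arm Model}\label{sec:unified}

In the unified-arm model of \cite{DS}, every sample comes from an arm drawn uniformly at random, and the agent decides only when to stop. The lower bound for this model, $E[T]\ge\frac{|K|}{16G_*(\epsilon)}\ln\frac3{20\delta}$, has a separate proof in \cite[Theorem~3]{DS}. For $\kappa\le16$ it follows from Theorem~\ref{thm:lower}, which covers the optimal arm.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, every $(\epsilon,\delta)$-correct unified-arm algorithm satisfies
\[
E[T]\ge\frac{|K|\ln(1/\delta)}{\kappa\,G_*(\epsilon)}.
\]
\end{corollary}

\begin{proof}
Such an algorithm is a randomized algorithm in the sense of Section~\ref{sec:model}. The arm drawn at time $t$ is independent of the event $\{T\ge t\}$, so $E[T_{k^*}]=E[T]/|K|$. Apply the first inequality in \eqref{eq:main} with $\Delta_{k^*}=0$.
\end{proof}

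\section{Conclusion}\label{sec:conc}

The PAC lower bound for the Max $K$-Armed Bandit comes down to the probability of missing an atom placed at $\mu^*+\epsilon$. Computing this probability proves the bound of David and Shimkin for every value of $G_*(\epsilon_0)$ at which it is true, and gives the optimal constant. Concavity enters the estimates only through \eqref{eq:sub}. Tail bounds that are not subadditive, such as $Ax^\beta$ with $\beta>1$, lie outside both the original theorem and our argument.

\begin{thebibliography}{99}

\bibitem{CV}
A.~Carpentier and M.~Valko.
Extreme bandits.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{CS}
V.~A. Cicirello and S.~F. Smith.
The max $k$-armed bandit: A new model of exploration applied to search heuristic selection.
In \emph{Proceedings of AAAI}, 2005.

\bibitem{DS0}
Y.~David and N.~Shimkin.
The max $K$-armed bandit: A PAC lower bound and tighter algorithms.
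arXiv:1508.05608, 2015.

\bibitem{DS}
Y.~David and N.~Shimkin.
The max $K$-armed bandit: PAC lower bounds and efficient algorithms.
arXiv:1512.07650, 2015.

\bibitem{DS1}
Y.~David and N.~Shimkin.
PAC lower bounds and efficient algorithms for the max $K$-armed bandit problem.
In \emph{Proceedings of ICML}, PMLR 48:878--887, 2016.

\bibitem{EMM}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes.
In \emph{Proceedings of COLT}, 2002.

\bibitem{GMS}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
Explore first, exploit next: The true shape of regret in bandit problems.
\emph{Mathematics of Operations Research}, 44(2):377--399, 2019.

\bibitem{KCG}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem{MT}
S.~Mannor and J.~N. Tsitsiklis.
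The sample complexity of exploration in the multi-armed bandit problem.
\emph{Journal of Machine Learning Research}, 5:623--648, 2004.

\bibitem{SS}
M.~J. Streeter and S.~F. Smith.
An asymptotically optimal algorithm for the max $k$-armed bandit problem.
In \emph{Proceedings of AAAI}, 2006.

\bibitem{Wald}
A.~Wald.
Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\end{thebibliography}

\end{document}
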